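\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Preemptive makespan scheduling on two identical machines:\\ tight bounds for every number of parallel solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic online preemptive makespan minimization on identical machines, where the algorithm builds $M$ solutions and is charged for the best one. For two machines, the optimal competitive ratio was known for $M\leq 2$. We determine it for every $M$. For arbitrary job sizes it is given by an explicit recurrence. It equals $4-2\sqrt2$ for $M=3$, and it is $1+(c+o(1))/M$ for large $M$, where $c\approx0.4477$. For non-increasing job sizes it equals $2/(1+(2/3)^{1/M})$. For $m\geq3$ machines we obtain bounds: two solutions are strictly better than one for every $m$, and they always allow a ratio below $1.4742$. If $m\geq M$, the optimal ratio is $1+(1+o(1))\frac{\ln M}{M}$ as $M$ grows.
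\end{abstract}

\section{Introduction}
In online preemptive scheduling on $m\geq 2$ identical machines, jobs of positive sizes $p_1,p_2,\ldots$ are revealed one at a time. Before the next job is revealed, job $j$ must irrevocably receive time intervals of total length $p_j$ on the machines. A machine cannot run two jobs at once, and a job cannot run on two machines at once. Idle time is allowed. The cost of a solution is its maximum completion time, or makespan. If $W$ is the total size of the jobs and $p^{\max}$ is the largest size, the optimal offline cost is $\OPT=\max\{p^{\max},W/m\}$ \cite{McN}.

An algorithm with $M$ parallel solutions maintains $M$ schedules. Every job is added to each of them, and one schedule is never replaced by a copy of another. When the input ends, the algorithm pays the smallest of the $M$ costs. It is $R$-competitive if this is at most $R\cdot\OPT$ for every input. All algorithms in this paper are deterministic. The case $M=2^b$ corresponds to an algorithm that receives $b$ bits of advice in advance (see the survey \cite{BFKLM}).

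For one solution, the optimal competitive ratio is $r_m=\frac{m^m}{m^m-(m-1)^m}$ \cite{CVW,Sg}. This is $\frac43$ for $m=2$, and it tends to $\frac e{e-1}\approx1.582$. For inputs sorted by non-increasing sizes, the optimal ratios were found by Seiden, Sgall, and Woeginger \cite{SSW}, and the value for $m=2$ is $\frac65$.

Parallel solutions were introduced for the non-preemptive problem by Kellerer, Kotov, Speranza, and Tuza \cite{KKST}, who proved a tight bound of $\frac43$ for two machines and two solutions. Albers and Hellwig \cite{AH} studied that problem for general $m$. Among other results, they showed how to replace knowledge of $\OPT$ by $O(\frac1\eps\log\frac1\eps)$ simultaneous guesses, at a loss of a factor $1+\eps$. In the preemptive problem, this approach leads to a ratio of $1+O(\frac{\log M}M)$. Parallel solutions have also been studied for ordinal scheduling \cite{EpOrd}.

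The closest work is that of Epstein \cite{Ep}, on the preemptive problem with $m=2$. She proved that the optimal ratio for two solutions is $\sqrt5-1$ for general inputs and $6-2\sqrt6$ for sorted inputs. For $M$ solutions, she gave a lower bound of $1+\Omega(1/M)$ and an upper bound of $1+O(1/\sqrt M)$. She asked about other small values of $M$, and whether two solutions can improve on $\frac e{e-1}$, or on $r_m$, for larger $m$. We are not aware of later progress on these questions.

\medskip
\noindent{\bf Our results.} We find the optimal competitive ratio on two machines for every $M$, both for general inputs (Theorem \ref{thm:main}) and for sorted inputs (Theorem \ref{thm:sorted}). The two main theorems of \cite{Ep} are the case $M=2$. For general inputs the ratio is defined by a recurrence, and we show that it equals $1+c/M+O(\frac{\log M}{M^2})$ for an explicit constant $c\approx 0.4477$ (Theorem \ref{thm:asym}). Thus, on two machines, $(c+o(1))/\eps$ solutions are necessary and sufficient for the ratio $1+\eps$.

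We also answer both questions about larger $m$ positively (Theorem \ref{thm:many}). Two solutions give a ratio below $1.4742$ for all $m$, and below $r_m$ for each $m\geq 3$. We do not claim that these bounds are tight. However, for $m\geq M$ we show that the optimal ratio is $1+(1+o(1))\frac{\ln M}M$. So the logarithmic loss of guessing can be avoided on two machines, but not on many machines. Table \ref{tab} lists some values.

\begin{table}[h!]
\centering\small\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
 & $M=1$ & $M=2$ & $M=3$ & $M=4$ & $M=5$ & large $M$\\ \hline\hline
$m=2$, unsorted & 1.3333 \cite{CVW} & 1.2361 \cite{Ep} & 1.1716 & 1.1262 & 1.1025 & $1+0.4477/M$\\ \hline
$m=2$, sorted & 1.2 \cite{SSW} & 1.1010 \cite{Ep} & 1.0675 & 1.0506 & 1.0405 & $1+0.2027/M$\\ \hline
all $m$, unsorted & 1.5820 \cite{CVW} & 1.4742 & 1.3857 & 1.3274 & 1.2862 & $1+(\ln M)/M$\\ \hline
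\end{tabular}
\caption{\label{tab}Rounded competitive ratios. The first two rows are tight, and the third row contains upper bounds. The last column shows leading terms. Entries with no reference are proved in this paper.}
\end{table}

In the two-machine algorithms of \cite{KKST,Ep}, one solution is nearly balanced, the other one is unbalanced, and a large job causes them to exchange roles. With more solutions, the difficulty is to decide what the roles should be. A solution that has just been balanced needs time to become very unbalanced again, so the algorithm must keep a reserve of unbalanced solutions. Our recurrence describes the reserve that an adversary can force. The inequalities that define it also supply Hall's condition for matching the solutions to their next roles, and this is why the two bounds meet.

\section{Preliminaries}\label{sec:pre}
Sections \ref{sec:pre}--\ref{sec:sorted} deal with two machines. As in the lower bounds of \cite{Ep}, we describe a solution by the total time $a$ during which at least one machine is busy. We call $a$ its \emph{length}. The cost is at least $a$, both machines are busy for a total time of $W-a$, and $W/2\leq a\leq W$. A solution is \emph{compact} if the first machine is busy exactly during $[0,a)$ and the second one exactly during $[0,W-a)$. Its cost is then $a$. Primes denote values after the assignment of a new job of size $p$, so $W'=W+p$.

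\begin{lemma}\label{lem:step}
Every assignment of the new job satisfies
\begin{equation}\label{eq:step}
\max\{a,\,W'-a\}\leq a'\leq a+p .
\end{equation}
Conversely, a compact solution can be extended to a compact solution of any length $a'$ satisfying \eqref{eq:step}.
\end{lemma}
\begin{proof}
Clearly $a\leq a'\leq a+p$. Whenever both machines are busy after the assignment, at least one was busy before it. Hence $W'-a'\leq a$. For the converse, run the job during $[W-a,W'-a')$ on the second machine and during $[a,a')$ on the first machine. By \eqref{eq:step}, these intervals have non-negative lengths and are disjoint. Their total length is $p$.
\end{proof}

Our two-machine algorithms keep all solutions compact, so it suffices to specify the new lengths. An assignment is \emph{valid} if these lengths satisfy \eqref{eq:step}.

For a parameter $q\in[1,2]$ and integers $k\geq1$, let
$$R=\frac{2q}{1+q},\qquad s_k=\frac{q^k}{1+q},\qquad t_k=1-s_k .$$
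Thus $s_1=R/2=qt_1$. Suppose that $\OPT'=W'/2$ and that a solution costs at most $R\cdot\OPT'$ after the assignment. Then $a'\leq s_1W'$, and by \eqref{eq:step} its previous length satisfies
\begin{equation}\label{eq:window}
t_1W'\leq a\leq s_1W' .
\end{equation}

\section{Two identical machines}\label{sec:main}
Define $g_0=1$ and, for $n\geq1$,
\begin{equation}\label{eq:rec}
g_n=\max\Big\{\ \frac12,\ \ \frac{g_{n-1}}q,\ \ \max_{1\leq k\leq n}\ \max_{1\leq\lambda\leq2}\ \min\big\{\lambda t_k,\ 1-\lambda(1-g_{n-k})\big\}\Big\} .
\end{equation}
The number $g_n$ will be a lower bound on the $n$th largest length, as a fraction of $W$.

\begin{lemma}\label{lem:g}
For $n\geq1$ we have $\frac12\leq g_n\leq g_{n-1}\leq qg_n$. For every $M\geq1$, the equation $g_M=\frac q{1+q}$ has a unique solution $q_M\in(1,2]$. Moreover, $q_M^M\geq2$, and $g_M>s_1$ whenever $q<q_M$.
\end{lemma}
\begin{proof}
In the first statement, only $g_n\leq g_{n-1}$ needs a proof. By induction, $\frac12\leq g_{n-1}\leq1$. So the first two terms of \eqref{eq:rec}, and the terms with $k=1$, are at most $g_{n-1}$. For $k\geq2$, the term $(k,\lambda)$ of $g_n$ is at most the term $(k-1,\lambda)$ of $g_{n-1}$, since $t_k\leq t_{k-1}$.

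Every $t_k$ is continuous and non-increasing in $q$, and by induction so is every $g_n$. The value $s_1$ is strictly increasing in $q$. Note that $g_1=\frac2{1+q}$. For $q=1$ we have $g_M=1>s_1$, and for $q=2$ we have $g_M\leq g_1=s_1$. This gives $q_M$ and the last assertion. Finally, for $q=q_M$ we have $\frac2{1+q}=g_1\leq q^{M-1}g_M=\frac{q^M}{1+q}$.
\end{proof}

Let $R_M=2q_M/(1+q_M)$. This number is easy to evaluate. Terms with $t_k\leq 0$ can be ignored, and for the other terms the maximum over $\lambda$ in \eqref{eq:rec} is $t_k/\max\{\frac12,\,t_k+1-g_{n-k}\}$. Substitution gives
$$q_1=2,\qquad q_2=\tfrac{1+\sqrt5}2,\qquad q_3=\sqrt2,\qquad q_4\approx1.288795,\qquad q_5\approx1.228328,$$
where $q_4$ is a root of $q^4+q^3-2q^2-2q+1$, and $q_5$ is a root of $q^4+2q^3-3q^2-2q+1$. In these five computations the maximum is always attained at $k=1$, except that $g_4$ is attained at $k=2$ when $M=5$. In particular, $R_2=\sqrt5-1$ and $R_3=4-2\sqrt2$.

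We prove the lower bound first.

\begin{proposition}\label{prop:lb}
No algorithm with $M$ solutions on two machines has competitive ratio below $R_M$.
\end{proposition}
\begin{proof}
Otherwise, some algorithm is $R$-competitive for a parameter $q\in(1,q_M)$. Call a non-empty input \emph{regular} if $\OPT=W/2$. A regular input stays regular when a job of size $(\lambda-1)W$ is appended, for any $\lambda\in(1,2]$. Call $a/W$ the \emph{relative length} of a solution. By \eqref{eq:window}, the following holds.
\begin{quote}
$(*)$ After any regular input, and for any $\lambda\in(1,2]$, some solution has relative length in $[\lambda t_1,\lambda s_1]$.
\end{quote}
We prove two statements by induction, each one for all regular inputs simultaneously.

\smallskip
\emph{(A) If $t_k>\frac14$, then at least $k$ solutions have relative length at most $s_k$.}

For $k=1$, this follows from the competitive ratio. Let $k\geq2$. From $q^k<\frac34(1+q)$ we get $1<q^{k-1}<2$. Apply $(*)$ with $\lambda$ decreasing to $q^{k-1}$. As there are finitely many solutions, one of them has relative length in $(s_{k-1},s_k]$. It is different from the $k-1$ solutions given by induction.

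\smallskip
\emph{(B) If $g_n>\frac12$, then at least $n$ solutions have relative length at least $g_n$.}

This is trivial for $n=0$. Let $n\geq1$. The induction hypothesis applies to all smaller indices, since the sequence is non-increasing.

Suppose first that $g_n=g_{n-1}/q$. Then $1<(1+q)g_n\leq2$. Applying $(*)$ with $\lambda$ increasing to $(1+q)g_n$, we find a solution with relative length in $[g_n,g_{n-1})$. It is different from the $n-1$ solutions given by induction.

Otherwise, there are $k\in\{1,\ldots,n\}$ and $\lambda\in[1,2]$ such that
$$\lambda t_k\geq g_n>\tfrac12\qquad\mbox{and}\qquad 1-\lambda(1-g_{n-k})\geq g_n>\tfrac12 .$$
In particular, $\lambda>1$ and $t_k>\frac14$. Append a job of size $p=(\lambda-1)W$. The new input is regular. By (A), there are $k$ solutions with $a'\leq\lambda s_kW$, and by induction there are $n-k$ solutions with $a'\geq\lambda g_{n-k}W$. The two sets are disjoint, because $\lambda s_k<\lambda-\frac12<\lambda g_{n-k}$. By \eqref{eq:step}, before the new job, the solutions of the first set had
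$$a\geq W'-a'\geq\lambda t_kW\geq g_nW,$$
and those of the second set had
$$a\geq a'-p\geq\big(1-\lambda(1-g_{n-k})\big)W\geq g_nW .$$
This proves (B).

\smallskip
By Lemma \ref{lem:g}, $g_M>s_1>\frac12$. Thus, after any regular input (for example, two equal jobs), all $M$ solutions cost more than $s_1W=R\cdot\OPT$, a contradiction.
\end{proof}

For the upper bound, fix $q=q_M$, so that $g_M=s_1$. Let $a_1\leq\cdots\leq a_M$ be the current lengths, where the solutions are renumbered after every job. We maintain three invariants:
\begin{align}
a_1&\leq R\cdot\OPT, \label{I1}\\
a_{i+1}&\leq q\,a_i\qquad\ \,(1\leq i<M), \label{I2}\\
a_{M+1-n}&\geq g_nW\qquad(1\leq n\leq M). \label{I3}
\end{align}

\noindent{\bf The algorithm.}

\smallskip
In every solution, the first job runs during $[0,p_1)$ on the first machine. Consider a later job of size $p$. Scale so that $W=1$, and let $\lambda=W'=1+p$.

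\medskip
\noindent{\bf Case 1: $\lambda\leq2a_1$.} For every $n$, the solution of length $a_{M+1-n}$ gets the length $\max\{a_{M+1-n},\lambda g_n\}$.

\medskip
\noindent{\bf Case 2: $2a_1<\lambda\leq2$.} Let $k\geq 0$ be the number of indices $j\geq1$ with $\lambda t_j>\frac12$. Since $q^M\geq2$, we have $t_{M+1}\leq0$, so $k\leq M$. Define $M$ intervals:
$$X_j=[\lambda t_j,\ \lambda s_j]\quad(1\leq j\leq k),\qquad Y_n=[1-\lambda(1-g_n),\ 1]\quad(1\leq n\leq M-k).$$
Find a perfect matching of solutions to intervals, such that every interval contains the length of its solution. Let $z_n$ be the length matched to $Y_n$. Since $Y_1\subseteq Y_2\subseteq\cdots$, the matching can be rearranged so that $z_1\geq\cdots\geq z_{M-k}$. The solution matched to $X_j$ gets the length $\lambda s_j$, and the solution matched to $Y_n$ gets the length
$$z'_n=\max\{z_n,\ \lambda g_n,\ \lambda-\tfrac12\} .$$

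\noindent{\bf Case 3: $\lambda>2$.} We split the job as in \cite{Ep}. A part of size $1$ is assigned as a job of its own, by Case 1 or Case 2. In every solution, the remaining part of size $p-1$ is appended to the first machine.

\medskip
\noindent{\bf Analysis.}

\smallskip
After the first job, all lengths equal $W=\OPT$, and the invariants hold. We assume that they hold before a later job, and consider the three cases.

\begin{claim}\label{cl:1}
In Case 1, the assignment is valid and the invariants are preserved.
\end{claim}
\begin{proof}
Let $a=a_{M+1-n}$. Since $a\geq\lambda/2$, we have $a'\geq a\geq\lambda-a$. By \eqref{I3} and $a\leq1$, we have $a'\leq\lambda a\leq a+p$. So the assignment is valid. The new lengths are the termwise maximum of two non-decreasing sequences, and in both sequences the ratio of consecutive terms is at most $q$. Hence the order is unchanged and \eqref{I2} holds. Invariant \eqref{I3} holds by definition. Finally, $a'_1=\max\{a_1,\lambda s_1\}\leq R\cdot\OPT'$.
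\end{proof}

\begin{claim}\label{cl:hall}
The matching required in Case 2 exists.
\end{claim}
\begin{proof}
Lengths are counted with multiplicity. The interval $Y_n$ contains $[g_n,1]$, so by \eqref{I3} it contains at least $n$ lengths.

We show that $X_j$ contains at least $j$ lengths. The term $(j,\lambda)$ in the definition of $g_j$ gives $g_j\geq\min\{\lambda t_j,1\}=\lambda t_j$. By \eqref{I3}, at least $j$ lengths are therefore at least $\lambda t_j$. Let $i\leq M+1-j$ be the smallest index with $a_i\geq\lambda t_j$. If $i=1$, then $a_i<\lambda/2\leq\lambda s_1$. If $i>1$, then $a_i\leq qa_{i-1}<q\lambda t_j\leq\lambda s_1$. In both cases, \eqref{I2} shows that $a_i,\ldots,a_{i+j-1}$ lie in $X_j$.

We now verify Hall's condition. Both families of intervals are nested. So it suffices to show that $X_j\cup Y_n$ contains at least $j+n$ lengths, for $1\leq j\leq k$ and $1\leq n\leq M-k$. If the two intervals are disjoint, we add the two bounds above. Otherwise, their union contains
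$$\big[\min\{\lambda t_j,\ 1-\lambda(1-g_n)\},\ 1\big] .$$
By \eqref{eq:rec}, this interval contains $[g_{j+n},1]$. As $j+n\leq M$, it contains at least $j+n$ lengths by \eqref{I3}.
\end{proof}

\begin{claim}\label{cl:2}
In Case 2, the assignment is valid and the invariants are preserved.
\end{claim}
\begin{proof}
Every old length $a$ is at least $\frac12$, so
$$\lambda-a\leq\lambda-\tfrac12\leq a+p .$$
If $a\in X_j$, then $\max\{a,\lambda-a\}\leq\lambda s_j<\lambda-\frac12$. If $a\in Y_n$, then $\lambda g_n\leq a+p$. Together, these inequalities give \eqref{eq:step} for all solutions. They also show that the new lengths, in non-decreasing order, are
$$\lambda s_1,\ \ldots,\ \lambda s_k,\ z'_{M-k},\ \ldots,\ z'_1 .$$
Invariant \eqref{I3} follows from $z'_n\geq\lambda g_n$ and from $g_{M+1-j}\leq q^{j-1}g_M=s_j$.

Next, if $k<M$, then
\begin{equation}\label{eq:link}
z'_{M-k}\leq\lambda s_{k+1} .
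\end{equation}
Indeed, only $k$ solutions are matched to the intervals $X_j$, so $z_{M-k}\leq a_{k+1}\leq q^ka_1\leq\lambda s_{k+1}$. Also, $g_{M-k}\leq q^kg_M=s_{k+1}$, and $\lambda-\frac12\leq\lambda s_{k+1}$ by the definition of $k$. It follows that the smallest new length is at most $\lambda s_1\leq R\cdot\OPT'$, also when $k=0$. This is \eqref{I1}.

By \eqref{eq:link} and $s_{j+1}=qs_j$, invariant \eqref{I2} reduces to $z'_n\leq qz'_{n+1}$ for $1\leq n<M-k$. The terms $\lambda g_n$ and $\lambda-\frac12$ of $z'_n$ are at most $qz'_{n+1}$, since $g_n\leq qg_{n+1}$. So is the term $z_n$, if $z_n=z_{n+1}$. Otherwise, let $a$ be the largest old length strictly below $z_n$, so that $z_n\leq qa$ by \eqref{I2}. Either $a=z_{n+1}$, or $a$ was matched to some $X_j$ and thus $a<\lambda-\frac12$. In both cases $a\leq z'_{n+1}$, as required.
\end{proof}

\begin{claim}\label{cl:3}
In Case 3, the assignment is valid and the invariants are preserved.
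\end{claim}
\begin{proof}
After the first part is assigned, the total size is $2$, the optimal cost is $1$, and the invariants hold by the previous claims. The second part starts when the entire schedule ends, so it does not overlap the first part. It adds $d=p-1$ to every length and to the total size. This preserves \eqref{I2} since $q\geq1$, and \eqref{I3} since $g_n\leq1$. The smallest length is at most $R+d\leq R(1+d)=R\cdot\OPT'$.
\end{proof}

Proposition \ref{prop:lb} and invariant \eqref{I1} give our main result.

\begin{theorem}\label{thm:main}
For every $M\geq1$, the optimal competitive ratio for two identical machines and $M$ solutions is $R_M=\frac{2q_M}{1+q_M}$, where $q_M$ is the unique $q\in(1,2]$ for which \eqref{eq:rec} gives $g_M=\frac q{1+q}$. The algorithm above attains this ratio.
\end{theorem}

\section{Two identical machines, large numbers of solutions}\label{sec:asym}
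We now estimate $R_M$. Let
$$F(x)=\ln\big(2(1-x)\big),\qquad G(x)=\sum_{i=0}^\infty\ln\Big(1+\frac x{2^i}\Big),\qquad C=\max_{0\leq x\leq1/2}\big(F(x)+G(x)\big).$$
The function $F+G$ is strictly concave. Its maximizer $x^*$ lies in $(\frac13,\frac25)$, since
$$G'(\tfrac13)>\tfrac34+\tfrac37+\tfrac3{13}+\tfrac3{25}>\tfrac32=-F'(\tfrac13),\qquad G'(\tfrac25)<\tfrac57+\tfrac5{12}+\tfrac5{22}+\tfrac14<\tfrac53=-F'(\tfrac25).$$
Numerically, $x^*\approx0.381$ and $C\approx0.8954$.

Define $H=G$ on $[0,x^*]$ and $H=C-F$ on $[x^*,\frac12]$. The function $H$ increases from $0$ to $C$ with slope at most $2$, and $H\geq G$. The sum $H+F$ is non-decreasing and is at most $C$.

\begin{lemma}\label{lem:H}
If $0<x\leq\frac12$ and $\frac12\leq\mu\leq1$, then $H(\mu x)+F(\mu(1-x))\leq H(x)$.
\end{lemma}
\begin{proof}
Suppose that $x\leq\sqrt2-1$. The derivative of the left hand side with respect to $\mu$ is at most $2x-\frac{2(1-x)}{1+x}\leq0$. Its value at $\mu=\frac12$ is $G(x/2)+\ln(1+x)=G(x)\leq H(x)$.

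Now let $x>\sqrt2-1$, so that $H(x)=C-F(x)$. Put $z=\mu x$ and $z_0=\frac{\sqrt2-1}2$. Then $z_0\leq z\leq\frac12$ and $\mu\geq2z$. The required inequality is $H(z)+\ln(4\psi)\leq C$, where
$$\psi=(1-\mu+z)\Big(1-\frac z\mu\Big)=1+2z-\mu-\frac{z(1+z)}\mu .$$
For fixed $z$, the function $\psi$ is concave in $\mu>0$. Its maximum is $(\sqrt{1+z}-\sqrt z)^2$, attained at $\mu_z=\sqrt{z(1+z)}$.

If $z\geq\frac13$, then $\mu\geq2z\geq\mu_z$. So $\psi$ is at most its value $\frac{1-z}2$ at $\mu=2z$, and $H(z)+\ln(4\psi)\leq H(z)+F(z)\leq C$.

If $z\in[z_0,\frac13]$, then $H(z)+\ln(4\psi)$ is at most
$$K(z)=G(z)+\ln4+2\ln(\sqrt{1+z}-\sqrt z).$$
This function is convex on $[z_0,\frac13]$, because
$$K''(z)=G''(z)+\frac{1+2z}{2(z+z^2)^{3/2}}\geq-\frac43+\frac{27}{16}>0 .$$
It remains to check the endpoints. We have $\mu_{1/3}=\frac23$, which gives $K(\frac13)=G(\frac13)+F(\frac13)\leq C$. We have $\mu_{z_0}=\frac12$, which gives $K(z_0)=G(z_0)+\ln(1+2z_0)+F(2z_0)=G(2z_0)+F(2z_0)\leq C$.
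\end{proof}

\begin{theorem}\label{thm:asym}
As $M\to\infty$, we have $R_M=1+\frac{C}{2M}+O\big(\frac{\log M}{M^2}\big)$, where $C/2\approx0.4477$.
\end{theorem}
\begin{proof}
Let $q=q_M$, $\eta=\ln q$ and $h_n=1-g_n$. By Lemma \ref{lem:g}, $q-1\geq\eta\geq\frac{\ln2}M$ and
$$0=h_0<\frac{q-1}{q+1}=h_1\leq\cdots\leq h_M=t_1<\frac12 .$$

To bound $\eta$ from above, follow the recurrence from $n=M$ down to $n=0$, always using a term that attains the maximum. If the term is $g_{n-1}/q$, we move to $n-1$, and
$$H(h_n)-H(h_{n-1})\geq F(h_{n-1})-F(h_n)=\eta .$$
Otherwise it is a term $(k,\lambda)$, and we move to $n-k$. Call this move a \emph{jump}. With $\mu=1/\lambda$, we have $h_{n-k}\leq\mu h_n$ and $t_k\geq\mu(1-h_n)$. By Lemma \ref{lem:H},
$$H(h_n)-H(h_{n-k})\geq F(t_k)=\ln(2s_k)\geq(k-1)\eta .$$
If there are $N$ jumps, summing gives $(M-N)\eta\leq C$.

In a jump, $t_k\leq\frac12$ implies $h_{n-k}\leq\frac{h_n}{2(1-h_n)}$. So a jump decreases the quantity $\frac{h_n}{1-2h_n}$ by a factor of at least $2$, and no move increases it. This quantity starts at $\frac1{q-1}$, and it is at least $h_1\geq\frac{q-1}3$ as long as $n\geq1$. Hence $N=O(\log M)$, and $\eta\leq C/M+O(\frac{\log M}{M^2})$.

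To bound $\eta$ from below, for $x\in[0,\frac12]$ let
$$\nu(x)=\sum_{i=0}^\infty\Big\lfloor\frac{\ln(1+x/2^i)}\eta\Big\rfloor .$$
We show that $h_{\nu(x)}\leq x$, by induction on the number of non-zero summands. This is clear if $\nu(x)=0$. Otherwise, $\nu(x)=k+\nu(x/2)$, where $k\geq1$ and $2s_k\leq q^k\leq1+x$. Then $2t_k\geq1-x$, and by induction $1-2h_{\nu(x/2)}\geq1-x$. The term $(k,2)$ of \eqref{eq:rec} gives $g_{\nu(x)}\geq1-x$, as required.

Let $n=\nu(x^*)$. For large $M$, the upper bound on $\eta$ gives $h_M>x^*$, so $n<M$. Therefore $1-x^*\leq g_n\leq q^{M-n}s_1\leq\frac12q^{M-n+1}$, that is, $F(x^*)\leq(M-n+1)\eta$. Also, $G(x^*)\leq n\eta+O(\eta\log M)$, since rounding loses at most $\eta$ in each of the first $\lceil\log_2M\rceil$ terms of $G(x^*)$, and the remaining terms sum to at most $1/M=O(\eta)$. Adding the two bounds gives $C\leq M\eta+O(\eta\log M)$.

Thus $\eta=C/M+O(\frac{\log M}{M^2})$, and the theorem follows from $R_M=1+\tanh(\eta/2)$.
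\end{proof}

\section{Two identical machines, non-increasing sizes}\label{sec:sorted}
In this section, $1=p_1\geq p_2\geq\cdots$. The lower bound uses two equal jobs followed by a third job, as in \cite{Ep}.

\begin{proposition}\label{prop:sorted}
If an algorithm with $M$ solutions on two machines is $\frac{2q}{1+q}$-competitive for sorted inputs, where $q\in[1,2]$, then $q^M\geq\frac32$.
\end{proposition}
\begin{proof}
Present two jobs of size $1$. For any $V\in(2,3]$, a third job of size $V-2$ gives a sorted input with optimal cost $V/2$. By \eqref{eq:window}, after the first two jobs some solution has a length $a$ with $V\in[a/s_1,a/t_1]$. These $M$ intervals cover $(2,3]$, and the ratio between the endpoints of each one is $q$.
\end{proof}

Now let $q=(3/2)^{1/M}$ and $c_i=2s_i$, so that $1<R=c_1\leq\cdots\leq c_M<\frac32$. Once the total size exceeds $2$, we maintain the following invariant, where $p^{\min}$ is the size of the most recent job.
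\begin{equation}\label{Isort}
\mbox{For every $V\in[W,W+p^{\min}]$, some solution has a length $a\in[t_1V,s_1V]$.}
\end{equation}

\noindent{\bf The algorithm.}

\smallskip
\noindent{\bf Case 1: $W'\leq2$.} Solution $i$ gets the length $\min\{W',c_i\}$.

\medskip
\noindent{\bf Case 2: $W\leq2<W'$.} Here $W'\leq 3$, so there is $k\in\{1,\ldots,M\}$ with $2q^{k-1}\leq W'\leq2q^k$. Order the solutions by non-decreasing $|i-k|$. If solution $i$ is in position $j$ of this order, it gets the length $\min\{s_jW',\,c_i+p\}$.

\medskip
\noindent{\bf Case 3: $W>2$.} A solution of length $a$ gets the length $\max\{a,W'-a\}$. Up to the names of the machines, these are the loads obtained by putting the entire job on the less loaded machine.

\medskip
\noindent{\bf Analysis.}

\smallskip
Case 1 is clearly valid for the first job. For later jobs, we have $a\leq a'\leq a+p$ and $a+a'\geq2\geq W'$, so it is valid as well. As long as this case is applied, the first solution costs at most $c_1\leq R\cdot\OPT$.

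\begin{claim}
In Case 2, the assignment is valid and \eqref{Isort} holds after it.
\end{claim}
\begin{proof}
At least two jobs precede the new one, so $W\geq1+p$. Together with $W>2-p$, this gives $W>\frac32$. Thus the old length of solution $i$ is $c_i$.

By the choice of $k$, we have $t_1W'\leq c_k\leq s_1W'$. If solution $i$ is in position $j$, then $|i-k|\leq j-1$. Hence
$$t_jW'\leq q^{1-j}t_1W'\leq c_i\leq s_jW',$$
where the first inequality is equivalent to $(q^j-1)(1-q^{1-j})\geq0$. So $s_jW'\geq\max\{c_i,W'-c_i\}$. We also have $c_i+p\geq\max\{c_i,W'-c_i\}$, since $2c_i\geq2\geq W$. This proves validity.

Let $V\in[W',W'+p]$. As $V\leq\frac32W'$, there is $j\in\{1,\ldots,M\}$ with $q^{j-1}W'\leq V\leq q^jW'$, that is, $t_1V\leq s_jW'\leq s_1V$. Moreover, $c_i+p\geq1+p\geq V/2\geq t_1V$ for every $i$. So the new length of the solution in position $j$ is in $[t_1V,s_1V]$.
\end{proof}

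\begin{claim}
In Case 3, the assignment is valid and \eqref{Isort} is preserved.
\end{claim}
\begin{proof}
The new length is the left endpoint of the range \eqref{eq:step}, which is non-empty since $a\geq W/2$. Note that $a\in[t_1V,s_1V]$ is equivalent to $|2a-V|\leq(R-1)V$.

Let $d\in[0,p]$. Since the input is sorted, the old invariant applies to $V=W'-d$. It gives a solution with $|W'-2a-d|\leq(R-1)(W'-d)$. For this solution $2a'-W'=|W'-2a|$, and hence
$$|2a'-(W'+d)|=\big|\,|W'-2a|-d\,\big|\leq|W'-2a-d|\leq(R-1)(W'+d).$$
This is the new invariant for $V=W'+d$.
\end{proof}

Taking $V=W$ in \eqref{Isort} gives a solution of cost at most $R\cdot\OPT$. With Proposition \ref{prop:sorted}, we obtain the following.

\begin{theorem}\label{thm:sorted}
For every $M\geq1$, the optimal competitive ratio for two identical machines, $M$ solutions, and non-increasing job sizes is $2/\big(1+(2/3)^{1/M}\big)$. The algorithm above attains this ratio.
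\end{theorem}

\section{Multiple identical machines}\label{sec:many}
We return to unsorted inputs, now on $m\geq2$ machines. Let $\theta=\frac m{m-1}$, so that $r_m=1/(1-\theta^{-m})$. Let $W_j$ and $\OPT_j$ be the total size and the optimal cost of the first $j$ jobs. The lower bound uses the geometric input known from the case of one solution \cite{CVW,Sg}.

\begin{proposition}\label{prop:many}
Fix $0<\kappa<1$. For all sufficiently large $M$ and all $m\geq M$, no algorithm with $M$ solutions is $(1+\kappa\frac{\ln M}M)$-competitive.
\end{proposition}
\begin{proof}
Let $\eps=\kappa\frac{\ln M}M$, and fix $\delta\in(0,\frac12]$ with $\kappa(1+2\delta)<1$. For large $M$ we have $\delta\eps m\geq1$, so $\ell=\lceil(1+\delta)\eps m\rceil$ satisfies $\ell\leq(1+2\delta)\eps m\leq2\eps m$.

In step $0$, present $m$ jobs of size $1$. In step $i\geq1$, present one job of size $\theta^i$. After step $i$, the total size is $m\theta^i$ and the optimal cost is $\theta^i$. Call a solution \emph{good} in step $i$ if its cost after this step is at most $(1+\eps)\theta^i$.

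Suppose that a solution is good in steps $i$ and $j\geq i+\ell$. Divide all sizes by $\theta^i$, and let $\gamma=\theta^{j-i}$. The jobs up to step $i$ leave a total machine time of $\eps m$ free in $[0,1+\eps)$. Each of the last $\ell$ jobs up to step $j$ has size at least $\gamma(1-\ell/m)\geq\gamma(1-2\eps)$, and at most $(1+\eps)(\gamma-1)$ of it runs after time $1+\eps$. So at least $1-3\eps\gamma$ of it runs earlier. We get $\ell(1-3\eps\gamma)\leq\eps m$, which implies $\gamma\geq\frac\delta{5\eps}$.

Consequently, every solution is good in at most $\ell$ of the steps $i$ with $\theta^i<\frac\delta{5\eps}$. Since $\ln\theta\leq\frac1{m-1}$, there are at least $(m-1)\ln\frac\delta{5\eps}$ such steps. A $(1+\eps)$-competitive algorithm has a good solution in each of them, so
$$M\geq\frac{(m-1)\ln\frac\delta{5\eps}}{(1+2\delta)\eps m}=\frac{(1-o(1))M}{\kappa(1+2\delta)} .$$
This is impossible for large $M$.
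\end{proof}

Our algorithm lets the solutions take turns as $\OPT$ grows, as do the guessing schemes of \cite{AH,Ep}. Unlike those schemes, it never restarts a solution, and the solution whose turn it is follows $\OPT$ without rounding. Within one solution, jobs are placed by the standard rule for meeting deadlines (see \cite{Sah,CVW,EJS}).

\medskip
\noindent{\bf The algorithm.}

\smallskip
The parameters are $\Lambda>0$ and $\rho\geq1$. For $1\leq i\leq M$, define the closed set
$$Z_i=\{0\}\cup\bigcup_{l\in\mathbb Z}\big[e^{(l+(i-1)/M)\Lambda},\ e^{(l+i/M)\Lambda}\big].$$
When job $j$ arrives, solution $i$ finds the smallest $x_j\in Z_i$ with $x_j\geq\OPT_j$, and sets the deadline $D_j=\rho x_j$. The solution has no idle time, and its loads are $L_1\geq\cdots\geq L_m$. The job uses $[L_1,D_j)$ on the first machine, then $[L_2,L_1)$ on the second machine, and so on, until it is fully assigned. The last interval used is filled from its left end. The rule \emph{fails} if $p_j>D_j-L_m$.

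\medskip
\noindent{\bf Analysis.}

\smallskip
The deadlines are non-decreasing, the intervals of a job are disjoint, and the loads stay sorted. The sets $Z_i$ cover $[0,\infty)$, so for every $j$ some solution has $x_j=\OPT_j$. Thus the algorithm is $\rho$-competitive if the rule never fails. Fix one solution and its set $Z$. The next claim is a form of the known analysis of the rule, and we include its short proof.

\begin{claim}\label{cl:chain}
If the rule fails, there are jobs $j_1<\cdots<j_m$ such that
\begin{equation}\label{eq:chain}
W_{j_1}+\sum_{i=2}^mp_{j_i}>\sum_{i=1}^mD_{j_i} .
\end{equation}
\end{claim}
\begin{proof}
Let $S_k=\sum_{i>k}L_i$. A successful assignment of job $j$ puts $\min\{p_j,D_j-L_k\}$ on the first $k$ machines. So for $k\geq1$, it changes $S_k$ to $\max\{S_k,\,S_{k-1}+p_j-D_j\}$.

We show by induction on $k$ that if $S_{k-1}+p_j-D_j$ is positive when $j$ arrives, then it equals $W_{j_1}+\sum_{i=2}^kp_{j_i}-\sum_{i=1}^kD_{j_i}$ for some $j_1<\cdots<j_k=j$. For $k=1$, this holds since $S_0=W_{j-1}$. For $k\geq2$, we have $S_{k-1}>0$ since $p_j\leq D_j$, and we apply the induction hypothesis to the last earlier job that increased $S_{k-1}$. A failure is the case $k=m$.
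\end{proof}

\begin{claim}\label{cl:uniform}
Let $u>0$ solve $ue^{(M-1)u}=1$. For $\Lambda=Mu$ and $\rho=1/(1-e^{-\Lambda})$, the rule never fails.
\end{claim}
\begin{proof}
Suppose that \eqref{eq:chain} holds. Let $T=D_{j_1}$, and for $x>0$ define the non-increasing function
$$f(x)=\min\{1,\ \max\{0,\ T/x-\rho+1\}\}.$$
For $j\leq j_1$ we have $f(x_j)=1$. For $j>j_1$ we have $D_j\geq T$ and $p_j\leq x_j$, so $p_j-(D_j-T)\leq p_jf(x_j)$. Hence \eqref{eq:chain} gives $\sum_jp_jf(x_j)>mT$.

Let $\lceil w\rceil_Z$ and $\lfloor w\rfloor_Z$ denote $w$ rounded up and down to $Z$. For $w\in(W_{j-1}/m,W_j/m]$ we have $x_j\geq\lceil w\rceil_Z$. For $0<v\leq 1$, we have $f(\lceil w\rceil_Z)\geq v$ if and only if $w\leq\lfloor T/(\rho-1+v)\rfloor_Z$. Therefore
$$\frac1m\sum_jp_jf(x_j)\leq\int_0^\infty f(\lceil w\rceil_Z)\,dw=\int_0^1\Big\lfloor\frac T{\rho-1+v}\Big\rfloor_Zdv=T\int_{T/\rho}^{T/(\rho-1)}\frac{\lfloor y\rfloor_Z}{y^2}\,dy .$$
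The measure $\lfloor y\rfloor_Z\,y^{-2}dy$ is invariant under multiplication by $e^\Lambda=\frac\rho{\rho-1}$, so the last integral is taken over exactly one period. An interval of $Z$ contributes $u$, and the gap after it contributes $1-e^{-(M-1)u}=1-u$. Thus $\sum_jp_jf(x_j)\leq mT$, a contradiction.
\end{proof}

\begin{claim}\label{cl:strict}
For $m\geq3$, $M=2$ and $\Lambda=m\ln\theta$, there is $\rho<r_m$ for which the rule never fails.
\end{claim}
\begin{proof}
For $y_1\leq\cdots\leq y_m$ in $Z$ with $y_m>0$, let $U_k=my_k+\sum_{i>k}y_i$. Let $\rho$ be the supremum of $\min_kU_k/\sum_iy_i$ over all such vectors. It is at least $1$, as equal entries show. It is the same for both solutions, since $Z_2$ is a scaled copy of $Z_1$. It is attained, since we may restrict $y_m$ to $[1,e^\Lambda]$, and $Z$ is closed.

For $y_i=x_{j_i}$ and every $k$, the left hand side of \eqref{eq:chain} is at most $W_{j_k}+\sum_{i>k}p_{j_i}\leq U_k$. The right hand side is $\rho\sum_iy_i$. So the rule never fails.

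The weights $w_k=\frac{r_m}m\theta^{1-k}$ are positive and sum to $1$, and $mw_i+\sum_{k<i}w_k=r_m$ for every $i$. Thus $\sum_kw_kU_k=r_m\sum_iy_i$. It follows that $\rho\leq r_m$, and that equality requires a vector for which all the $U_k$ are equal. Since $U_{k+1}-U_k=(m-1)y_{k+1}-my_k$, such a vector is geometric with ratio $\theta$. The values $\ln y_i$ are then equally spaced modulo $\Lambda$, at distance $\Lambda/m<\Lambda/2$. So one of them falls in the open gap of length $\Lambda/2$, contradicting $y_i\in Z$.
\end{proof}

In Claim \ref{cl:uniform}, we have $\rho=1/(1-ue^{-u})$. For $M=2$ we get $u\approx0.567143$ and $\rho<1.4742$. For large $M$, the equation $(M-1)u=\ln(1/u)$ gives $u=(1+o(1))\frac{\ln M}M$. Together with Proposition \ref{prop:many} and Claim \ref{cl:strict}, this proves the following.

\begin{theorem}\label{thm:many}
For all $m\geq 2$ and $M\geq 1$, there is an algorithm for $m$ identical machines with $M$ solutions whose competitive ratio is at most $1/(1-ue^{-u})$, where $ue^{(M-1)u}=1$. For $M=2$ and every $m\geq3$, the optimal ratio is strictly below $\min\{1.4742,\,r_m\}$. As $M\to\infty$, the optimal ratio is $1+(1+o(1))\frac{\ln M}M$, uniformly over $m\geq M$.
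\end{theorem}

\section{Conclusion}
For two identical machines, the optimal ratio is now known for every number of solutions, for both general and sorted inputs. For $m\geq3$ and $M\geq2$ the exact ratios remain open, already for three machines and two solutions. It is also open whether a ratio of $1+O(1/M)$ is possible for a fixed $m\geq3$. Our results show that it is possible for $m=2$ and impossible for $m\geq M$. Finally, a schedule on two uniformly related machines with no idle time is also described by one load, and it would be interesting to know whether a recurrence like \eqref{eq:rec} gives the optimal ratio for every pair of speeds.

\end{document}
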